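# Almost Sure Convergence of Time-Regularized Reset Control Systems With Sensor Noise: An Exact Criterion and a Frequency Domain Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-loop frequency response of a reset control system is meaningful only if all solutions approach one steady state. This article characterizes that property for a first-order reset element with pre-, post-, parallel and shaping filters, a plant that may contain a delay, and an exponentially stable base linear system. The model includes a positive minimum time between resets. It also includes Ornstein–Uhlenbeck sensor noise, of arbitrarily small intensity, that reaches the reset trigger by direct feedthrough. We prove that the loop is almost surely uniformly exponentially convergent, for every bounded Lipschitz reference, if and only if it is exponentially stable under arbitrarily prescribed reset instants with that minimum spacing. It suffices that the Nyquist stability vector stay in the upper half-plane, whereas the $H_\beta$ condition does not suffice. A relaxed frequency domain test can also certify Clegg integrators with delay.

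## I. Introduction

Reset elements reduce phase lag and can still be tuned by loop shaping [1], [2]. The tuning relies on closed-loop describing functions, and these presuppose *convergence* [3]: each input must produce one steady state that attracts all solutions.

The standard stability certificate is the $H_\beta$ condition [4]. Hosseini and HosseinNia [1] express it, for a general architecture, through a Nyquist stability vector (NSV) computed from the frequency response function (FRF) of the plant. They also find that the test is infeasible for a Clegg integrator with delay.

Their convergence statement rests on [5, Lemma 2], which asserts that the $H_\beta$ condition implies uniform exponential convergence. The proof in [5] treats two solutions as if they were eventually reset simultaneously. It then applies the jump inequality of the $H_\beta$ Lyapunov function to their difference. The first step omits the saltation term [6], which is in general of first order and is unbounded near tangential crossings. The second step uses the inequality off the reset surface, where it requires $\beta=0$. We do not use that lemma.

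Noise might be expected to make the problem harder. It is treated in [7] as a smooth perturbation, through continuous dependence of solutions. Event times of stochastic systems are differentiated in [8] when the diffusion is tangent to the switching surface, and the saltation term is then still present. Sensor noise, however, acts across the reset surface. A Brownian trigger traverses a band of width $\delta$ in a time of order $\delta^2$, so reset instants become insensitive, to first order, to the state. We turn this observation into a global theorem.

The contributions, all for the model described in the abstract, are as follows:

- Almost sure uniform exponential convergence is shown to be equivalent to a property of a linear impulsive system. That property involves neither the input, nor the noise intensity, nor the shaping filter.
- For a convergent loop with periodic input, the measured harmonics are shown to be deterministic and independent of the initial state, with no subharmonic lines.
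- An FRF-based sufficient condition is derived, with the delay treated exactly.
- For a Clegg integrator in a loop that is stable with the reset state disconnected, an FRF-based condition is shown to be necessary and sufficient for convergence at all reset values and minimum spacings.

Several tools are borrowed. Time regularization is standard [9], as is stability analysis with prescribed reset times [10]. The impulse description of resets appears in [11]. Combining local stability with a rare contracting noise event is the usual route to synchronization by noise [12]. Here that route has to be carried out for a discontinuous flow, and for all initial states simultaneously.

Section II describes the system and Section III states the main results. Section IV treats delay, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. System description

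We use the architecture of [1], with input $w=(r,d)$ and sensor noise $n$:
$$
u_1=C_1(r-y+n),\qquad e_r=C_su_1,\qquad y=G\big(d+C_2(u_r+C_3u_1)\big).
$$
The reset element is
$$
\dot x_r=-\omega_rx_r+u_1,\qquad u_r=\omega_kx_r+D_ru_1,\qquad x_r(t_k^+)=\gamma x_r(t_k),
$$
with $\omega_r\ge0$, $\omega_k>0$ and $-1<\gamma<1$. It is a Clegg integrator when $\omega_r=0$. For a *hold-off time* $\tau>0$, the reset instants are
$$
t_{k+1}=\inf\{t\ge t_k+\tau:\ e_r(t)=0\}.\tag{1}
$$
Put $R(s)=\omega_k/(s+\omega_r)+D_r$ and $L=C_1C_2G$. Outside transfer functions, the letter $s$ denotes a starting time.

**Assumption 1.** The filters are proper and rational, and $G=G_0e^{-\theta s}$ with $\theta\ge0$ and $G_0$ strictly proper and rational. The base linear system, including $C_s$, is internally exponentially stable. On $\mathbb R$, the reference $r$ is bounded and Lipschitz, and $d$ is bounded and measurable.

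**Assumption 2.** The noise is the stationary solution of $dn=-\Omega n\,dt+\sigma\,dB$, where $B$ is a Brownian motion and $\Omega,\sigma>0$. Moreover, $C_s(\infty)C_1(\infty)\ne0$.

We scale $C_s$ so that this product is $1$. The completed filtration of $n$ is denoted by $\mathcal F_t$.

A reset acts on the base linear system as an impulse of weight $a_k=-(1-\gamma)x_r(t_k)$ in $\dot x_r$. Let $b=(h,g)$ be the response of $(x_r,e_r)$ to a unit impulse. Let $(p,q)$ be the steady response of the same pair to $(w,n)$ without resets.

With the delay placed at the plant output, the base linear system is a retarded equation. Its fundamental solution decays exponentially, together with its derivative [13]. Also, $e_r-r-n$ depends only on non-reset states. Hence there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$:

- **(P1)** $b$ is Lipschitz on $[0,\infty)$, $h(0)=1$, $g(0)=0$, and $|b(t)|+|\dot b(t)|\le ce^{-2\alpha t}$.
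- **(P2)** $(p,q-n)=f_w+\kappa*n$, where $f_w$ is deterministic, bounded and Lipschitz. The causal kernel $\kappa$ satisfies $|\kappa(t)|+\operatorname{Var}_{[t,\infty)}\kappa\le ce^{-2\alpha t}$.

Here and below, $c$ denotes constants that depend only on the loop and on $\tau,\alpha,w,\sigma,\Omega$. We set $b=0$ at negative times, so $g$ is Lipschitz on $\mathbb R$.

The *data* of a solution at time $s$ are a free response $\xi=(\xi_1,\xi_2)$ on $[s,\infty)$ and a release time $s_0\in[s,s+\tau]$. The solution is
$$
(x_r,e_r)(t)=(p,q)(t)+\xi(t)+\sum_{t_k<t}a_k\,b(t-t_k),\tag{2}
$$
where $t_1$ is the first zero of $e_r$ in $[s_0,\infty)$ and later resets obey (1). It exists and is unique for every noise path. We use the norms
$$
\|\xi\|_s=\operatorname*{ess\,sup}_{t\ge s}e^{\alpha(t-s)}|\xi(t)|,\qquad \|\xi\|_{1,s}=\|\xi\|_s+\|\dot\xi\|_s .
$$
Every Lipschitz $\xi$ with $\|\xi\|_{1,s}<\infty$ is admitted. This covers all physical initial states, with Lipschitz history if $\theta>0$. When the solution is restarted at $t>s$, its free response is $\xi^t=\xi+\sum_{t_k<t}a_kb(\cdot-t_k)$.

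A *steady state* is a solution on all of $\mathbb R$ with $\xi=0$ in (2) and with weights $a_k$ that grow subexponentially as $t_k\to-\infty$.

### B. Foundational definitions and lemmas

Two solutions whose resets are slightly displaced differ by a whole jump for a short time. We therefore compare reset instants and weights.

**Definition 1.** The loop is *almost surely uniformly exponentially convergent*, or *convergent* for short, if the following hold for some deterministic $\alpha\in(0,\alpha_0]$ and $K$.

- **(C1)** Almost surely there is exactly one steady state $(\bar t_k,\bar a_k)$. Its data at each time $s$ are $\mathcal F_s$-measurable.
- **(C2)** Almost surely, every solution, whatever its starting time and data, satisfies after a shift of index
$$|t_k-\bar t_k|+|a_k-\bar a_k|=O(e^{-\alpha\bar t_k}).$$
- **(C3)** For each $s$, almost surely, every sufficiently small change $\Delta\xi$ of the steady state's free response at $s$ gives, for all later resets,
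$$|t_k-\bar t_k|+|a_k-\bar a_k|\le K\|\Delta\xi\|_s\,e^{-\alpha(\bar t_k-s)}.$$

The output and all non-reset states have representations like that of $e_r$. Under (C2) they therefore converge exponentially in the ordinary sense. So does $x_r$, outside the exponentially short intervals between paired resets.

For a sequence with $t_{k+1}-t_k\ge\tau$, called *$\tau$-separated*, define
$$
(\mathcal Mv)_k=v_k+(1-\gamma)\sum_{l<k}h(t_k-t_l)\,v_l .
$$
By (2), the weights of any solution satisfy
$$
(\mathcal Ma)_k=-(1-\gamma)(p+\xi_1)(t_k).\tag{3}
$$

**Definition 2.** The loop is *stable under arbitrary resets* if there are $K_0,\mu>0$ such that, for every $\tau$-separated $t_0<t_1<\cdots$, the solution of $\mathcal M\varphi=(1,0,0,\dots)$ satisfies $|\varphi_k|\le K_0e^{-\mu(t_k-t_0)}$.

Thus an impulse must die out uniformly when the resets are driven by a clock. In this case we fix $\alpha\le\mu/2$. Superposition and a geometric series then give
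$$
e^{\alpha t_k}|v_k|\le K_1\max_{l\le k}e^{\alpha t_l}|(\mathcal Mv)_l|,\tag{4}
$$
with $K_1$ independent of $w,\sigma,\Omega$.

**Lemma 1** [14, Theorem 3.5.1 and Corollary 3.5.16]. *Let $f$ be a progressively measurable functional of $B-B(s)$ on $[s,s+T]$ with $|f(t)|\le c(1+\max_{s\le u\le t}|B(u)-B(s)|)$. Then $\sigma(B-B(s))+\int_s^{\cdot}f$ and $\sigma(B-B(s))$ have equivalent laws. In particular, each uniform neighborhood of a continuous path starting at $0$ has positive probability.*

We also use the noise envelope
$$
W(t)=1+\sup_{u\le t}e^{-\alpha(t-u)}|n(u)| .
$$
It is continuous, adapted and stationary, and $e^{\alpha t}W(t)$ is nondecreasing. By Gaussian tail bounds, $W(0)$ is integrable and $W$ almost surely grows subexponentially in both time directions. Since $n(t)-e^{-\Omega(t-s)}n(s)$ is independent of $\mathcal F_s$,
$$
W(t)\le(2W(s)+Z_s)\,e^{\alpha(t-s)/6},\qquad t\ge s,\tag{5}
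$$
where $Z_s<\infty$ is independent of $\mathcal F_s$ and its law does not depend on $s$. By (P2), $p$, $q-n$ and their derivatives are bounded by $cW$.

## III. Convergence Criterion and FRF-Based Test

Assumptions 1 and 2 and a hold-off time $\tau>0$ are in force from now on. The first result says that the linearization contains no saltation term.

**Lemma 2.** *Let a solution start at $s$ from $\mathcal F_s$-measurable data. Almost surely, for each of its resets and each admissible $\xi^*$, replacing $\xi$ by $\xi+\epsilon\xi^*$ gives*
$$
t_k(\epsilon)=t_k+O(|\epsilon|^{4/3}),\qquad a_k(\epsilon)=a_k+\epsilon v_k+o(\epsilon),
$$
*where $(\mathcal Mv)_k=-(1-\gamma)\xi_1^*(t_k)$.*

**Proof.** Appendix I.

**Theorem 1.** *Under Assumptions 1 and 2, with $\tau>0$, the following are equivalent.*

1. *The loop is stable under arbitrary resets.*
2. *The loop is convergent for every admissible input and all $\sigma,\Omega>0$.*
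3. *The loop is convergent for one admissible input and one pair $\sigma,\Omega>0$.*

*When they hold, $\alpha$ and $K$ can be chosen independently of the input and of $\sigma,\Omega$.*

**Proof.** Appendix II.

**Corollary 1.** *Let the loop be convergent and let $w$ have period $2\pi/\omega$. For each real $\nu$ there is a deterministic $Y(\nu)$ such that, almost surely, every solution satisfies*
$$
\lim_{T\to\infty}\frac1T\int_s^{s+T}y(t)e^{-j\nu t}dt=Y(\nu).
$$
*Moreover, $Y(\nu)=0$ unless $\nu\in\omega\mathbb Z$. If $w(t+\pi/\omega)=-w(t)$, then $Y$ also vanishes on $2\omega\mathbb Z$.*

**Proof.** By (C2) it suffices to treat the steady-state output $\bar y$, and $|\bar y|\le cW$ by Lemma 3 below. By uniqueness,
$$V_i=\frac{\omega}{2\pi}\int_0^{2\pi/\omega}\bar y(t+2\pi i/\omega)e^{-j\nu t}dt$$
is a fixed integrable function of the noise shifted by $i$ periods. This shift is mixing. By the ergodic theorem, the averages of $e^{-2\pi ji\nu/\omega}V_i$ tend to $\mathbb EV_0$ if $\nu\in\omega\mathbb Z$, and to $0$ otherwise.

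Finally, replacing $(w,n)$ by $(-w,-n)$ negates the steady state, and $-n$ has the law of $n$. Under the last hypothesis this gives $\mathbb E\bar y(t+\pi/\omega)=-\mathbb E\bar y(t)$. ∎

Following [1], put
$$
M_1=1+L(R+C_3),\qquad M_3=\big(1+L(C_3+D_r)\big)(R-D_r).
$$
The second component of the NSV is $\mathcal N_y(\omega)=\operatorname{Re}(M_1^*M_3)(j\omega)$. Solving the loop equations for an impulse gives the transform $\hat h=M_3/(\omega_kM_1)$. Therefore
$$
\operatorname{Re}\hat h(j\omega)=\frac{\mathcal N_y(\omega)}{\omega_k|M_1(j\omega)|^2},
$$
which requires only the FRF of the plant. Define
$$
\Gamma=\frac{1+\gamma}{2(1-\gamma)}>0,\qquad \Psi(x)=\frac{4(x-\sin x)}{x^3}>0 .
$$

**Theorem 2.** *Under Assumptions 1 and 2, suppose that for some $\lambda\in[0,1)$*
$$
\operatorname{Re}\hat h(j\omega)+\lambda\Gamma\tau\,\Psi(\omega\tau)\ge0\qquad\text{for all }\omega>0.\tag{6}
$$
*Then the loop is convergent. In particular, if $\mathcal N_y\ge0$ at all frequencies, it is convergent for every $\gamma\in(-1,1)$ and every $\tau>0$.*

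**Proof.** Appendix III.

**Remark 1.** The kernel $h$ does not involve $C_s$, so the shaping filter has no influence on convergence. If $C_sC_1$ is strictly proper, one can add $n$ directly to the trigger as a dither. Then (P2) holds with $\kappa=0$, and all the proofs apply unchanged.

## IV. Effect of Delay

Let $P=\omega_kL/(1+L(C_3+D_r))$, so that $u_1=-Px_r$ in the absence of inputs. Then
$$
\hat h=\frac1{s+\omega_r+P},\qquad \operatorname{Re}\hat h(j\omega)=\frac{\omega_r+\operatorname{Re}P(j\omega)}{|j\omega+\omega_r+P(j\omega)|^2}.\tag{7}
$$
Since $P(j\omega)\to0$, the negative part of $\operatorname{Re}\hat h$ is $o(\omega^{-2})$. On the other hand, $\Psi(x)\sim4/x^2$. For $\lambda>0$, inequality (6) therefore holds at all high frequencies, even if $\omega_r=0$ and $\theta>0$. The high-frequency obstruction found in [1] does not affect this test.

The extra term in (6) depends on $\gamma$ and $\tau$. The next theorem shows that some such dependence is unavoidable.

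**Theorem 3.** *Under Assumptions 1 and 2, let $\omega_r=0$ and let $P$ have an integrable impulse response $\varpi$. The loop is convergent for all $\gamma\in(-1,1)$ and all $\tau>0$ if and only if $\mathcal N_y\ge0$ at all frequencies.*

**Proof.** Appendix IV.

**Corollary 2.** *In the setting of Theorem 3, let $\theta>0$ and $L\not\equiv0$. Then the loop fails to be convergent for some $\gamma$ and $\tau$.*

**Proof.** The kernel $\varpi$ vanishes on $[0,\theta)$, and $\theta\Psi(\omega\theta)$ is the Fourier transform of $(1-|t|/\theta)_+^2$. Hence $\int\operatorname{Re}P(j\omega)\Psi(\omega\theta)\,d\omega=0$. Since $\Psi>0$ and $\varpi\ne0$, the function $\operatorname{Re}P$ is negative somewhere. Apply (7) and Theorem 3. ∎

## V. Illustrative Examples

Throughout, $C_1=C_s=1$ and $D_r=\gamma=0$. Except in the first example, $C_2=1$ and $C_3=0$.

### A. Mass-spring-damper system

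Consider the design of [1, Section V-A], whose base linear system is stable for $\theta=0$ and $\theta=0.0015$. Its parameters give
$$
P=\omega_r\frac{k+\omega_i/s}{1+Y_0e^{\theta s}},\qquad Y_0=\frac{(s+450)(s^2+12s+900)}{52650\,(s+50)},
$$
with $\omega_i=38.71$ and $0.560<k<0.561$. Write $1+Y_0e^{j\omega\theta}=X+jZ$. By (7), $\mathcal N_y$ has the sign of
$$(X^2+kX)+(Z^2-\omega_iZ/\omega).$$
We have
$$
Y_0(j\omega)=\frac{20250000-16800\omega^2-\omega^4+j\omega(412\omega^2-90000)}{52650\,(\omega^2+2500)} .
$$
Its real part decreases and $\operatorname{Im}Y_0/\omega$ increases. Its modulus is below $0.16$ on $[0,30]$ and increases afterwards. Evaluation at the endpoints gives the following lower bounds for both delays.

| Range of $\omega$ | Estimates used | $X^2+kX$ | $Z^2-\omega_iZ/\omega$ |
|---|---|---|---|
| $(0,80]$ | $\lvert Y_0\rvert<0.52$, $\lvert Z\rvert<0.0087\omega$ | $0.49$ | $-0.34$ |
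| $[80,115]$ | $\lvert Y_0\rvert<0.88$ | $0.08$ | $-0.06$ |
| $[115,200]$ | $\lvert\operatorname{Re}Y_0\rvert<1.01$, $Z>0.53$ | $-0.08$ | $0.10$ |

For $\omega\ge200$ we have $|Y_0|>1.77$ and $|k+\omega_i/j\omega|<0.6$, so $|P|<\omega_r$. Thus $\mathcal N_y>0$ for all $\omega>0$. The design is convergent for every hold-off time and every positive noise intensity.

### B. Clegg integrator with delay

Let $R=1/s$, $G=e^{-s/2}/(4s+4)$ and $\tau=1/2$. The base linear system is stable by the Nyquist criterion. For $\omega\le1.3$ we have $\operatorname{Re}G\ge0$. For $\omega\ge1.3$ we have $|G|<0.153$, so $|\operatorname{Re}\hat h|<0.2/\omega^2$, while $\Gamma\tau\Psi(\omega\tau)>0.27/\omega^2$. Hence (6) holds with $\lambda=3/4$, and the loop is convergent.

### C. The $H_\beta$ condition is not sufficient

Let $R=4/(s+2)$ and $G=1/(s-1)$. The choice $\varrho'=1/4$, $\beta'=3/8$ in [1, Lemma 6] gives
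$$H_\beta=\frac{s+1/2}{s^2+s+2},$$
which is strictly positive real. However, resets every $1/2$ time unit multiply $y$ at each step by
$$e^{-1/4}\Big(\cos\tfrac{\sqrt7}4+\tfrac3{\sqrt7}\sin\tfrac{\sqrt7}4\Big)>1.15 .$$
By Theorem 1, the loop is not convergent for any $\tau\le1/2$.

### D. The noise cannot be omitted

Let $R=G=1/(s+a)$ with $a=0.1$, and take $r=1$, $d=0$, $\tau\le3$. Here $\mathcal N_y>0$, so the loop is convergent for every $\sigma>0$.

With $n=0$ there is an equilibrium with $e_r=a^2/(1+a^2)$. The solution starting from $(x_r,y)=(0,1)$ has
$$
e_r(t)=\frac a{1+a^2}\big(a+e^{-at}(\sin t-a\cos t)\big).
$$
Its first positive zero lies in $(\pi,3\pi/2)$, where the reset restores the state $(0,1)$. The noise-free loop thus has both an equilibrium and a periodic solution.

## VI. Conclusion

With a hold-off time and Ornstein–Uhlenbeck noise in the trigger, uniform exponential convergence of a reset loop reduces exactly to stability under prescribed resets. The latter can be certified from the NSV that is already plotted for the $H_\beta$ test.

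The results have three limits. The asymptotic rate is independent of the noise intensity, but the random time before it applies may be very long when the noise is weak. Necessity is proved for Definition 1, which includes the uniform estimate (C3), and not for attraction alone. Finally, the model with $\tau=0$ is not covered.

## Appendix I: Local Analysis and Proof of Lemma 2

We assume (4) until the last paragraph of this appendix.

**Lemma 3.** *For a solution starting at $s$, put $U(t)=W(t)+\|\xi\|_{1,s}e^{-\alpha(t-s)}$. There is a constant $c_0$ such that*
$$
|a_k|\le c_0U(t_k),\qquad\|\xi^t\|_{1,t}\le c_0U(t),\qquad\Big|\tfrac d{dt}(e_r-\sigma B)\Big|\le c_0U(t),
$$
*and $e_r-\sigma B$ is locally Lipschitz.*

**Proof.** The function $e^{\alpha t}U(t)$ is nondecreasing, so (3) and (4) give the first bound. The others follow from (2), (P1), (P2) and $U(t_k)\le e^{\alpha(t-t_k)}U(t)$, by summing geometric series. ∎

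Call a solution *settled at $t$* if $\|\xi^t\|_{1,t}\le2c_0W(t)$. From that time on, Lemma 3 holds for it with $cW$ in place of $c_0U$.

Every solution is settled at all large times. A solution started with $\xi=0$ is settled at all later times. A steady state is settled at every time, as one sees by letting $s\to-\infty$ in Lemma 3.

**Lemma 4.** *Let two solutions start at $s$. The first is settled at $s$, and the second, marked by primes, has free response $\xi+\Delta\xi$. Put $u_l=\max(t_l,t_l')$ and suppose that, for some $\varepsilon\le1$,*
$$
W(u_l)\,|t_l'-t_l|\le\varepsilon e^{-\alpha(u_l-s)},\qquad l\le k.\tag{8}
$$
*Then, for $l\le k$,*
$$
|a_l'-a_l|\le\big(2e^{\alpha}K_1\|\Delta\xi\|_s+c\varepsilon\big)e^{-\alpha(t_l-s)}.\tag{9}
$$
*Moreover,*
$$
\Big|\Delta\xi(t)+\sum_{l\le k}\big[a_l'b(t-t_l')-a_lb(t-t_l)\big]\Big|\le c\big(\|\Delta\xi\|_s+\varepsilon\big)e^{-\alpha(t-s)}\tag{10}
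$$
*for $t\ge u_k$. For the second component, (10) holds for all $t\ge s$.*

**Proof.** Let $\mathcal M'$ be built from the primed instants. Subtracting the two equations (3) gives
$$
\big(\mathcal M'(a'-a)\big)_l=-(1-\gamma)\big(\Delta\xi_1(t_l')+f_l\big),\tag{11}
$$
where
$$
f_l=(p+\xi_1)(t_l')-(p+\xi_1)(t_l)+\sum_{i<l}\big[h(t_l'-t_i')-h(t_l-t_i)\big]a_i .
$$
By (8), $|t_i'-t_i|\le1$. Hence (P1) and Lemma 3 yield
$$
|f_l|\le cW(u_l)|t_l'-t_l|+c\sum_{i<l}e^{-2\alpha(t_l-t_i)}W(t_i)\big(|t_l'-t_l|+|t_i'-t_i|\big).
$$
For the two terms in the sum, use $W(t_i)\le e^{\alpha(u_l-t_i)}W(u_l)$ and $W(t_i)\le e^\alpha W(u_i)$, respectively. Then (8) gives
$$
|f_l|\le c\varepsilon e^{-\alpha(t_l-s)},\tag{12}
$$
and (4) gives (9).

In the stated ranges of $t$, the relevant kernel is Lipschitz between $t-t_l$ and $t-t_l'$. The $l$th term in (10) is therefore at most $c(\|\Delta\xi\|_s+\varepsilon)e^{-\alpha(t_l-s)}e^{-2\alpha(t-t_l)}$, and it vanishes if $t_l>t+1$. Summation gives (10). ∎

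For a solution with release time $s_0$ at time $s$, and small $\delta>0$, put $\delta(t)=\delta e^{-\alpha(t-s)}$ and
$$
\rho_1=\inf\{t\ge s_0:|e_r(t)|\le\delta(t)\},\qquad\rho_{k+1}=\inf\{t\ge\rho_k+\tau:|e_r(t)|\le\delta(t)\}.
$$
When $\rho_k<\infty$, let $\delta_k=\delta(\rho_k)$ and $I_k=[\rho_k,\rho_k+\delta_k^{4/3}]$. Call $k$ *regular* if both of the following hold:

- **(R1)** On $I_k$, $e_r$ takes a value above $\delta_k$ and a value below $-\delta_k$.
- **(R2)** On $I_k+\tau$, $|e_r|>\delta_k$.

The solution is *$\delta$-regular* if every such $k$ is regular. Define also the event
$$E_\delta(s)=\{W(t)\le\delta(t)^{-1/6}\text{ for all }t\ge s\}.$$

**Lemma 5.** *There are $\delta_*,c_*>0$ with the following property. Let $\delta\le\delta_*$, let $E_\delta(s)$ hold, and let a solution settled at $s$ be $\delta$-regular. Let a second solution have the same release time and $\|\Delta\xi\|_s\le c_*\delta$. Then the two have equally many resets, $t_k,t_k'\in I_k$, and (8) holds for all $k$ with $\varepsilon=c\delta^{7/6}$.*

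**Proof.** Take $\delta_*$ so small that $\delta_*^{2/3}<\min(1,\tau)$. If $t_l,t_l'\in I_l$, then
$$W(u_l)|t_l'-t_l|\le\delta(u_l)^{-1/6}\delta_l^{4/3}\le c\delta^{7/6}e^{-\alpha(u_l-s)},$$
which is (8). Suppose that $t_l,t_l'\in I_l$ for $l<k$.

For $k>1$, both solutions are released in $I_{k-1}+\tau$, and this interval precedes $\rho_k$ by (R2). Let $J=[\rho_{k-1}+\tau,\rho_k)$, or $J=[s_0,\rho_1)$ if $k=1$. On $J$ we have $|e_r(t)|>\delta(t)$. Together with (R1), this gives $t_k\in I_k$.

Let $\tilde e$ be the second solution's trigger computed from its first $k-1$ resets only. It equals $e_r'$ up to $t_k'$. Until the end of $I_k$, (10) gives
$$
|\tilde e(t)-e_r(t)|\le c(c_*\delta+\delta^{7/6})e^{-\alpha(t-s)}+|a_kg(t-t_k)|.
$$
The last term vanishes before $t_k$, and afterwards it is at most $cW(t_k)\delta_k^{4/3}\le c\,\delta(t)^{7/6}$. For small $c_*$ and $\delta_*$, independent of $k$, the right side is below $\delta(t)$. So $\tilde e$ has no zero in $J$ and changes sign in $I_k$, which gives $t_k'\in I_k$. If $\rho_k=\infty$, the same estimate shows that neither solution resets again. ∎

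**Lemma 6.** *Let a solution have $\mathcal F_s$-measurable data and be settled at $s$. For $\delta\le\delta_*$ and $u\ge s$,*
$$
\mathbb P\big(E_\delta(s)\text{ holds and some }k\text{ with }u\le\rho_k<\infty\text{ is irregular}\mid\mathcal F_s\big)\le c\,\delta(u)^{1/6}.
$$

**Proof.** Each $\rho_k$ is a stopping time. Condition on $\mathcal F_{\rho_k}$ and put $\eta=\delta_k^{4/3}$ and $\zeta=\delta_k^{2/3}<\tau$. On $E_\delta(s)$, Lemma 3 bounds the derivative of $e_r-\sigma B$ on $[\rho_k,\rho_k+\tau+1]$ by $V=c\delta_k^{-1/6}$.

Suppose that $E_\delta(s)$ holds and (R1) fails. Then, for one choice of sign,
$$\max_{I_k}\pm\sigma(B-B(\rho_k))\le2\delta_k+V\eta .$$
By the reflection principle, this has probability at most $c(\delta_k+V\eta)/\sqrt\eta\le c\delta_k^{1/3}$.

Suppose instead that $E_\delta(s)$ holds and (R2) fails. With $t^*=\rho_k+\tau$,
$$
\big|e_r(t^*-\zeta)+\sigma\big(B(t^*)-B(t^*-\zeta)\big)\big|\le\delta_k+2V\zeta+\sigma\max_{[t^*,t^*+\eta]}|B-B(t^*)|.
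$$
The Gaussian increment on the left has variance $\sigma^2\zeta$. It is independent of the pair formed by $e_r(t^*-\zeta)$ and the maximum. The probability is therefore at most $c(\delta_k+V\zeta+\sqrt\eta)/\sqrt\zeta\le c\delta_k^{1/6}$.

The $\rho_k$ are $\tau$-separated, so summing over $\rho_k\ge u$ proves the claim. ∎

Consider a solution as in Lemma 6. By (5) and the Borel–Cantelli lemma, almost surely, for all small dyadic $\delta$, the event $E_\delta(s)$ holds and the solution is $\delta$-regular. Given a small $\Delta\xi\ne0$, choose a dyadic $\delta$ with $c_*\delta/2<\|\Delta\xi\|_s\le c_*\delta$. Lemmas 4 and 5 give, for all $k$,
$$
\begin{aligned}
|t_k'-t_k|&\le c\|\Delta\xi\|_s^{4/3}e^{-\alpha(t_k-s)},\\
|a_k'-a_k|&\le\big(2e^\alpha K_1\|\Delta\xi\|_s+c\|\Delta\xi\|_s^{7/6}\big)e^{-\alpha(t_k-s)} .
\end{aligned}\tag{13}
$$

**Proof of Lemma 2.** We no longer assume (4). Fix integers $T,N$ and restrict to the $\mathcal F_s$-event $\|\xi\|_{1,s}\le N$. A $\tau$-separated sequence in $[s,s+T]$ has at most $1+T/\tau$ terms, so it satisfies (4) with a constant depending on $T$.

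Consequently Lemmas 3 and 4 hold on this interval, with constants depending on $T$ and $N$. Lemmas 5 and 6 hold for the indices with $\rho_k\le s+T-\tau-1$, since their proofs involve no later resets. Thus (13) holds for those indices, and (12) gives $f_l=O(|\epsilon|^{7/6})$. Divide (11) by $\epsilon$ and let $\epsilon\to0$. Since $T$ and $N$ are arbitrary, the lemma follows. ∎

## Appendix II: Proof of Theorem 1

Statement 2 trivially implies statement 3. Steps 1–3 prove that 1 implies 2, and Step 4 proves that 3 implies 1. For an integer $m$, let $x^{(m)}$ be the solution starting at $m$ with $\xi=0$ and release time $m$.

**Step 1: A noise event that gathers all settled solutions.** We claim that for each $\Lambda\ge1$ there is $\Lambda'$ with the following property. For every $\delta'>0$ there are $T,p_0>0$ and events $S_m\in\mathcal F_{m+T}$ with $\mathbb P(S_m\mid\mathcal F_m)\ge p_0$ on $\{W(m)\le\Lambda\}$, such that on $S_m\cap\{W(m)\le\Lambda\}$:

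- $W(m+T)\le\Lambda'$;
- every solution settled at $m$ has completed its hold-off at $m+T$;
- its free response at $m+T$ is within $\delta'$ of that of $x^{(m)}$ in the norm $\|\cdot\|_{m+T}$.

The constants below do not depend on $m$, so take $m=0$. For an integer $N\ge4$ put
$$\ell=\frac{\tau}{N-3/2},\qquad\Pi=N\ell .$$
The *edges* are the points $i\ell$ with $i\ge1$ and $i\not\equiv-1\pmod N$. Let $\psi$ take the values $\pm Q$ and change sign exactly at the edges. The *windows* are the open $\chi$-neighborhoods of the edges and of $0$, where $\chi\le\min(\ell/8,\ell^2)$. Define
$$
S_0=\{|n|<Q+1\text{ on }[0,T],\text{ and }|n-\psi|<1\text{ on }[0,T]\text{ outside the windows}\}.
$$

Suppose that $Q\ell\le1$ and that $S_0$ and $W(0)\le\Lambda$ hold. On any subinterval of $[0,T]$ of length at most $\tau$, we have $|\int\psi|\le cQ\ell$, and the windows have total length at most $c\ell$. Hence $|\int n|\le c$ on such intervals. Integration by parts on successive intervals, with (P2), gives $|p|+|q-n|\le c\Lambda$ on $[0,T]$.

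By (3) and (4), every solution settled at $0$ then has $|a_k|\le c\Lambda$ up to time $T$. Therefore
$$|e_r-n|\le c_1\Lambda\quad\text{on }[0,T],$$
with $c_1$ independent of $Q,N,\chi,T$. Fix $Q=(c_1+1)\Lambda+2$, then fix $N$ with $Q\ell\le1$, and put $\Lambda'=Q+2$. Now $W\le\Lambda'$ on $[0,T]$. Every trigger has the sign of $\psi$ outside the windows, and so has a zero in every edge window.

After a reset in the window at $i\ell$, the release occurs within $\chi$ of $(i+N-\frac32)\ell$, which is outside all windows. The next reset is therefore in the window with index $i+N-1$ if $i\not\equiv0\pmod N$, and with index $i+N$ if $i\equiv0$. So the residue of the index decreases to $0$ and stays there. The first reset has index at most $N$. From the window at $N\Pi$ onward, all these solutions thus reset once near each multiple of $\Pi$ and nowhere else.

Put $s=(N+1)\Pi-\ell$ and take $T\in s+\Pi\mathbb N$. All hold-offs have ended at $s$ and at $T$. Apply Lemma 4 from $s$, with $x^{(0)}$ as the first solution. Lemma 3 gives $\|\Delta\xi\|_s\le c\Lambda'$, and (8) holds with $\varepsilon=2\chi\Lambda'e^{\alpha T}$. If $\varepsilon\le1$, then by (10) the free responses at $T$ differ by at most $c(\Lambda'+1)e^{-\alpha(T-s)}$. Choose $T$ so that this is at most $\delta'$, and then choose $\chi$ so that $\varepsilon\le1$.

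Finally, $S_0$ is an open set of paths that contains a path from each initial value in $[-\Lambda,\Lambda]$. Its probability is positive by Lemma 1 and is lower semicontinuous in the initial value. Compactness gives $p_0$.

**Step 2: Permanent capture occurs in the remote past and future.** Fix an integer $\Lambda$ and its $\Lambda'$. By (5) and Lemma 6, we can choose $\delta\le\delta_*$ so that, on $\{W(s)\le\Lambda'\}$, the following has conditional probability at least $1/2$: $E_\delta(s)$ holds, and a given settled solution with $\mathcal F_s$-measurable data is $\delta$-regular. Apply Step 1 with $\delta'=c_*\delta$. This order of choices is possible because $\Lambda'$ does not depend on $\delta'$.

Let $A_m$ be the event that $W(m)\le\Lambda$, that $S_m$ and $E_\delta(m+T)$ hold, and that $x^{(m)}$ restarted at $m+T$ is $\delta$-regular. Then
$$\mathbb P(A_m\mid\mathcal F_m)\ge p_0/2\quad\text{on }\{W(m)\le\Lambda\}.$$
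On $A_m$, Lemmas 4 and 5 apply to *every* solution settled at $m$. Its resets after $m+T$ are paired with those of $x^{(m)}$, and
$$
|t_k'-t_k|+|a_k'-a_k|\le ce^{-\alpha(t_k-m-T)}.\tag{14}
$$

The event $A_m$ involves the whole future, so we truncate it. For a large integer $H$, let $A_m^H\supset A_m$ impose the bound on $W$ only up to $m+H$, and regularity only when $\rho_k\le m+H-\tau-1$. Then $A_m^H\in\mathcal F_{m+H}$. By Lemma 6 and the stationarity and subexponential growth of $W$,
$$\mathbb P(A_m^H\setminus A_m)\le\varepsilon_H\to0\qquad(H\to\infty),$$
uniformly in $m$.

Take $J$ integers $m_1<\dots<m_J$ with spacing $H$ in any prescribed half-line. By Markov's inequality, more than half of the values $W(m_i)$ exceed $\Lambda$ with probability at most $2\mathbb P(W(0)>\Lambda)$. Successive conditioning shows that
$$
\mathbb E\prod_{i=1}^J\big(1-\mathbf 1_{A^H_{m_i}}\big)(1-p_0/2)^{-\mathbf 1\{W(m_i)\le\Lambda\}}\le1 .
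$$
Consequently,
$$
\mathbb P(\text{no }A_{m_i}\text{ occurs})\le2\mathbb P(W(0)>\Lambda)+(1-p_0/2)^{J/2}+J\varepsilon_H .
$$
Let $H\to\infty$, then $J\to\infty$, and then move the half-line to $+\infty$ or to $-\infty$. With probability at least $1-4\mathbb P(W(0)>\Lambda)$, the event $A_m$ occurs for arbitrarily large positive and negative $m$. Hence, almost surely, this happens for some integer $\Lambda$. Fix such a $\Lambda$ for each path.

**Step 3: The steady state.** The flow is discontinuous, so we must show that the limit of $x^{(m')}$ as $m'\to-\infty$ both exists and obeys the reset law.

Let $A_m$ hold and put $s=m+T$. Let $A_{m_1}$ hold with $m_1+T<m$. For $m'\le m_1$, the resets of $x^{(m')}$ after $m_1+T$ are paired with those of $x^{(m_1)}$. By Step 1, neither solution resets in $(s-\tau,s)$, so no pair straddles $s$. By (10), their free responses at $s$ differ by at most $ce^{-\alpha(m-m_1)}$.

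The free responses of $x^{(m')}$ at $s$ therefore converge in $\|\cdot\|_s$ to some $\bar\xi^s$, with $\|\bar\xi^s\|_{1,s}\le2c_0W(s)$. All the release times equal $s$.

Define $\bar\xi^s=0$ on paths where the limit does not exist. Then $\bar\xi^s$ is $\mathcal F_s$-measurable. Only countably many times $s$ arise from the pairs $(m,\Lambda)$. So, almost surely, (13) applies at all of them to the solution with free response $\bar\xi^s$ and release time $s$. It shows that the resets of $x^{(m')}$ after $s$ converge to those of this solution.

Since $s$ can be taken arbitrarily negative, the resets of $x^{(m')}$ converge on all of $\mathbb R$. The limit $(\bar t_k,\bar a_k)$ obeys the reset law, and $|\bar a_k|\le c_0W(\bar t_k)$. Because $e^{\alpha s}W(s)\to0$ as $s\to-\infty$, the term $\bar\xi^s$ disappears from (2) in the limit. We have thus obtained a steady state. Its resets before $t$ are limits of resets of $x^{(m')}$ before $t$, so its data are adapted.

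Any two steady states are settled at every $m$, so both satisfy (14) whenever $A_m$ holds. Letting $m\to-\infty$ shows that they coincide, which proves (C1). Any solution is settled at all large $m$, and $A_m$ holds for one of these, so (14) proves (C2). Finally, (13) applied to the steady state proves (C3) with $K=2e^\alpha K_1+1$. Neither this $K$ nor $\alpha$ depends on $w,\sigma,\Omega$.

**Step 4: Necessity.** Assume statement 3 and fix $s$. Perturb the steady state by $\Delta\xi=\epsilon b(\cdot-s)$, that is, change $x_r(s)$ by $\epsilon$. Number its resets from $s$ onward. By Lemma 2, the derivative of $a_k$ is the number $\varphi_k$ of Definition 2, computed at the instants $s,\bar t_1,\dots,\bar t_k$. Hence (C3) gives, almost surely,
$$
|\varphi_k(s,\bar t_1,\dots,\bar t_k)|\le K\|b\|_0\,e^{-\alpha(\bar t_k-s)}.\tag{15}
$$

Condition on $\mathcal F_s$. On bounded intervals Lemma 3 holds without (4), as noted in the proof of Lemma 2, and
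$$W(t)\le c\Big(W(s)+\max_{[s,t]}|B-B(s)|\Big).$$
So Lemma 1 applies to $\bar e_r$. Applied from time $s-1$, it also shows that $\bar e_r(s)\ne0$ almost surely.

Let $s=t_0<\dots<t_k$ have gaps larger than $\tau$. Choose a piecewise linear path on $[s,t_k+1]$ that starts at $\bar e_r(s)$, vanishes exactly at $t_1,\dots,t_k$, and changes sign there. With positive probability, $\bar e_r$ stays in any given neighborhood of this path. Then $(\bar t_1,\dots,\bar t_k)$ is as close to $(t_1,\dots,t_k)$ as we wish.

Since $\varphi_k$ is continuous in the instants, (15) holds at $(t_0,\dots,t_k)$. By continuity again, it holds for all $\tau$-separated sequences. This is statement 1. ∎

## Appendix III: Proof of Theorem 2

We use a compactly supported auxiliary kernel, as in Ingham's inequalities [15], followed by the usual exponential weighting argument. The function
$$
k(t)=\tfrac12h(|t|)+\lambda\Gamma\,(1-|t|/\tau)_+^2
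$$
is continuous and integrable, and its Fourier transform is the left side of (6). It is therefore positive definite. For a finite $\tau$-separated sequence and a real vector $v$, this reads
$$
\big(\tfrac12+\lambda\Gamma\big)|v|^2+\sum_{l<i}h(t_i-t_l)v_iv_l\ge0 .
$$
Since $1/(1-\gamma)=\frac12+\Gamma$, we obtain
$$v^{\top}\mathcal Mv\ge m_0|v|^2,\qquad m_0=(1-\gamma)(1-\lambda)\Gamma>0 .$$

Let $D=\operatorname{diag}(e^{\mu(t_i-t_0)})$ with $0<\mu\le\alpha_0/2$. By (P1), the absolute row and column sums of $D\mathcal MD^{-1}-\mathcal M$ are at most $c\mu$, uniformly in the sequence. For small $\mu$ its norm is thus at most $m_0/2$, and so $\|D\mathcal M^{-1}D^{-1}\|\le2/m_0$. Applying this operator to $(1,0,\dots,0)$ gives
$$|\varphi_i|\le(2/m_0)\,e^{-\mu(t_i-t_0)}.$$
Theorem 1 completes the proof. ∎

## Appendix IV: Proof of Theorem 3

Sufficiency follows from Theorem 2. For necessity, suppose by (7) that $\operatorname{Re}P(j\nu)<0$ for some $\nu>0$. We construct periodic reset instants that admit a growing solution.

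Work in the real $L^2$ space of $2\pi/\nu$-periodic functions, with mean value $\langle\cdot\rangle$. For $\lambda\in[0,1]$, let $P_\lambda$ be convolution with $e^{-\lambda t}\varpi(t)$. Let $J_\lambda f$ be the zero-mean periodic solution of $\dot\zeta+\lambda\zeta=f-\langle f\rangle$. Both are norm-continuous families of compact operators.

Fix a small $\epsilon>0$. Choose periodic step functions with values $\pm1$ that converge weak-$*$ to $\epsilon\cos\nu t$. Compact operators turn weak convergence into strong convergence. Also, a multiplication operator placed between two compact operators then converges in norm.

Hence, for a member $v$ far enough along the sequence, the operator $T_\lambda f=vP_\lambda(vf)$ satisfies
$$
\begin{gathered}
\|J_\lambda T_\lambda\|\le c\epsilon,\qquad\|J_\lambda T_\lambda1\|\le c\epsilon^2,\qquad|\langle T_\lambda f\rangle|\le c\epsilon\|f\|,\\
\big|\langle T_\lambda1\rangle-\tfrac12\epsilon^2\operatorname{Re}P(\lambda+j\nu)\big|\le c\epsilon^3,
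\end{gathered}\tag{16}
$$
with $c$ independent of $\epsilon$ and $\lambda$. Take the jumps of $v$ as reset instants, and let $\tau$ be their minimum spacing.

For $\gamma$ near $-1$, let $\tilde v$ be multiplied by $\gamma$ at each jump of $v$ and satisfy $\dot{\tilde v}=\mu\tilde v$ in between. Choose $\mu$ so that $\tilde v$ is periodic, and normalize $\tilde v$ to agree with $v$ at one point. As $\gamma\downarrow-1$, we have $\mu\to0$ and $\tilde v\to v$ uniformly. So for some $\gamma>-1$, the bounds (16) persist, with $c$ doubled, when $T_\lambda$ is redefined as
$$T_\lambda f=\mu f+\tilde v^{-1}P_\lambda(\tilde vf).$$

Put $z_\lambda=(I+J_\lambda T_\lambda)^{-1}1$. By (16), $\|z_\lambda-1\|=O(\epsilon^2)$, and
$$
F(\lambda):=\lambda+\langle T_\lambda z_\lambda\rangle=\lambda+\tfrac12\epsilon^2\operatorname{Re}P(\lambda+j\nu)+O(\epsilon^3).
$$
For small $\epsilon$ we have $F(0)<0<F(1)$, so $F(\lambda)=0$ for some $\lambda\in(0,1)$. Then $z=z_\lambda$ is continuous, has mean $1$, and solves $\dot z+\lambda z+T_\lambda z=0$.

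Consequently $x=e^{\lambda t}\tilde vz$ is nonzero, satisfies $\dot x=-\varpi*x$ between resets, and is multiplied by $\gamma$ at each reset. Let $a_k$ be its jumps. Comparing the Fourier coefficients of $e^{-\lambda t}x$, with $\hat h=1/(s+P)$, gives $x=\sum_ka_kh(\cdot-t_k)$. Hence $a\ne0$, $|a_k|\le ce^{\lambda t_k}$, and $\mathcal Ma=0$ on the bi-infinite sequence.

Suppose that the loop were stable under arbitrary resets. Move the terms with $t_l<s$ to the right side of $\mathcal Ma=0$ and apply (4). This gives $|a_k|\le ce^{\lambda s}e^{-\alpha(t_k-s)}$ for $t_k\ge s$. Letting $s\to-\infty$ yields $a=0$, a contradiction. By Theorem 1, the loop is not convergent for this $\gamma$ and $\tau$. ∎
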